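# A Short Convergence Proof for Weighted Integrated Sidelobe Level Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MWISL algorithm of Song, Babu and Palomar designs unit-modulus sequences with a small weighted integrated sidelobe level (WISL), and their main theorem states that all limit points of its iterates are stationary. This paper gives a short, self-contained proof of that theorem. The key observation is that the phase projection ending each iteration supplies a decrease of its own, which is large enough to absorb a crude bound on the remainder. As a result, the proof needs no majorization function, no lifted problem, no theorem on Toeplitz eigenvalues and no real reformulation. It also gives an explicit rate for the stationarity residual.

## I. Introduction

Radar, sonar and communication systems need sequences of constant modulus whose autocorrelation is small at prescribed lags. For $\mathbf x\in\mathbf C^N$, the aperiodic autocorrelations are

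$$
r_k(\mathbf x)=\sum_{n=1}^{N-k}x_n^*x_{n+k},\qquad k=1,\dots,N-1,
$$

and, for weights $w_k\ge0$, the weighted integrated sidelobe level (WISL) is

$$
f(\mathbf x)=\sum_{k=1}^{N-1}w_k|r_k(\mathbf x)|^2 .
$$

Building on their work for equal weights [2], Song, Babu and Palomar [1] derived the MWISL algorithm for minimizing $f$ by majorization-minimization (MM). They proved that its limit points are stationary [1, Theorem 9]. Their proof has three stages.

1. The problem is lifted to $\mathbf x\mathbf x^H$ and majorized using the spectrum of an $N^2\times N^2$ matrix.
2. The result is majorized again, using Ferreira's bound [3] on the eigenvalues of a Toeplitz matrix.
3. A limit point is shown to minimize its own majorization function, and its optimality condition is transferred to $f$ through a real reformulation.

The same pattern appears in later work on related algorithms [4], [5]. A general MM convergence theorem, such as [6, Theorem 1], addresses only the third stage, since it takes the majorization function as given.

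Another line of work treats such iterations as gradient projection, a connection made for sequence design by Zhao, Song, Babu and Palomar [7]. For quadratic objectives under unit-modulus constraints, convergence has been analyzed by Boumal [8], by Liu, Yue and So [9], and by Tranter, Sidiropoulos, Fu and Swami [10]. We borrow from this line the standard device of summing the progress made at each step, as in [8, Lemma 9].

In this paper, we prove the theorem of [1] for the unchanged algorithm and arbitrary nonnegative weights. The change of $f$ over one iteration is written exactly as a sum of three terms. The first is computed from the geometry of the unit circle, the second is bounded by Parseval's identity, and the third by the Cauchy–Schwarz inequality. No result from the literature is invoked.

Section II states the problem and the algorithm. Sections III and IV contain the entire proof. Section V records two by-products on which the proof does not depend, and Section VI concludes.

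*Notation*: We write $j=\sqrt{-1}$, and use $(\cdot)^*$ for conjugation, $(\cdot)^H$ for the adjoint and $\|\cdot\|$ for the Euclidean norm. The diagonal matrix with entries $\mu_p$ is $\mathrm{Diag}(\boldsymbol\mu)$. The zero-padded Fourier matrix $\mathbf F$ has entries $F_{p,n}=e^{-j\pi p(n-1)/N}$ for $0\le p<2N$ and $1\le n\le N$, so Parseval's identity reads $\|\mathbf F\mathbf v\|^2=2N\|\mathbf v\|^2$.

## II. Problem Formulation

The design problem is

$$
\text{minimize } f(\mathbf x)\quad\text{over}\quad \mathcal C=\{\mathbf x\in\mathbf C^N:|x_1|=\dots=|x_N|=1\}. \tag{1}
$$

As in [1], a point $\mathbf x\in\mathcal C$ is *stationary* if the derivative of $f$ is nonnegative in every direction of the tangent cone of $\mathcal C$ at $\mathbf x$. This cone is the linear space of vectors $(jt_nx_n)_{n=1}^N$ with real $t_n$. Write $x_n=e^{j\theta_n}$ and $g_n(\mathbf x)=\partial f/\partial\theta_n$. Then $\mathbf x$ is stationary exactly when $\mathbf g(\mathbf x)=\mathbf 0$.

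If all weights vanish, every point is stationary. We therefore assume that

$$
\lambda_L=\max_{1\le k<N}w_k(N-k)>0 .
$$

Given $\mathbf x\in\mathcal C$, set $c_0=0$, and $c_k=c_{-k}^*=w_kr_k(\mathbf x)$ for $1\le k<N$. One MWISL iteration computes the real numbers

$$
\mu_p=\sum_{|k|<N}c_ke^{-j\pi pk/N}\quad(0\le p<2N),\qquad
\lambda_u=\frac12\Big(\max_{p\text{ even}}\mu_p+\max_{p\text{ odd}}\mu_p\Big). \tag{2}
$$

It then moves from $\mathbf x$ to the point $\mathbf z\in\mathcal C$ given by

$$
\mathbf R=\frac1{2N}\mathbf F^H\mathrm{Diag}(\boldsymbol\mu)\mathbf F,\qquad
\mathbf y=(N\lambda_L+\lambda_u)\mathbf x-\mathbf R\mathbf x,\qquad
z_n=e^{j\arg y_n}. \tag{3}
$$

This is Algorithm 1 of [1]. There $\mathbf y$ is also divided by $N\lambda_L+\lambda_u$, which is positive by (4) below and so does not affect $\mathbf z$.

## III. Sufficient Decrease via Phase Projection

### A. Elementary Bounds

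The autocorrelation $r_k(\mathbf x)$ is a sum of $N-k$ numbers of modulus one, so $|c_k|\le\lambda_L$ and $|\mu_p|\le 2N\lambda_L$.

For $0<|k|<N$, the geometric sum of $e^{-j\pi pk/N}$ vanishes over the even $p$, and also over the odd $p$. Since $c_0=0$, the $\mu_p$ of each parity sum to zero. Both maxima in (2) are therefore nonnegative, and

$$
\max_p\mu_p\le2\lambda_u,\qquad 0\le\lambda_u\le2N\lambda_L. \tag{4}
$$

Fourier inversion gives

$$
R_{m,n}=\frac1{2N}\sum_p\mu_pe^{j\pi p(m-n)/N}=c_{m-n}.
$$

As $c_0=0$, we have $|(\mathbf R\mathbf x)_n|\le(N-1)\lambda_L$. The triangle inequality in (3) now yields

$$
\lambda_L+\lambda_u\le|y_n|\le4N\lambda_L. \tag{5}
$$

In particular $y_n\neq0$, so the iteration is well defined.

### B. The Decrease in One Iteration

Since $R_{m,n}=c_{m-n}$, every $\mathbf v\in\mathbf C^N$ satisfies

$$
\mathbf v^H\mathbf R\mathbf v=2\,\mathrm{Re}\sum_{k=1}^{N-1}w_kr_k(\mathbf x)\,r_k(\mathbf v)^* .
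$$

For any $\mathbf d\in\mathbf C^N$, put $\delta_k=r_k(\mathbf x+\mathbf d)-r_k(\mathbf x)$. Expanding $|r_k(\mathbf x)+\delta_k|^2$ gives the exact identity

$$
\begin{aligned}
f(\mathbf x+\mathbf d)-f(\mathbf x)
&=(\mathbf x+\mathbf d)^H\mathbf R(\mathbf x+\mathbf d)-\mathbf x^H\mathbf R\mathbf x+\sum_kw_k|\delta_k|^2\\
&=2\,\mathrm{Re}(\mathbf d^H\mathbf R\mathbf x)+\mathbf d^H\mathbf R\mathbf d+\sum_kw_k|\delta_k|^2 .
\end{aligned} \tag{6}
$$

**Lemma 1.** *For every $\mathbf x\in\mathcal C$, the next iterate $\mathbf z$ satisfies*

$$
f(\mathbf z)\le f(\mathbf x)-\lambda_L\|\mathbf z-\mathbf x\|^2 .
$$

*Proof:* We take $\mathbf d=\mathbf z-\mathbf x$ and bound the three terms of (6) in turn.

Since $|x_n|=|z_n|=1$, we have $2\,\mathrm{Re}(d_n^*x_n)=-|d_n|^2$ and $2\,\mathrm{Re}(d_n^*z_n)=|d_n|^2$. By (3), $(\mathbf R\mathbf x)_n=(N\lambda_L+\lambda_u)x_n-|y_n|z_n$. Using (5), we obtain

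$$
\begin{aligned}
2\,\mathrm{Re}(\mathbf d^H\mathbf R\mathbf x)&=-\sum_n\big(N\lambda_L+\lambda_u+|y_n|\big)|d_n|^2\\
&\le-\big((N+1)\lambda_L+2\lambda_u\big)\|\mathbf d\|^2.
\end{aligned} \tag{7}
$$

By (4) and Parseval's identity,

$$
\mathbf d^H\mathbf R\mathbf d=\frac1{2N}\sum_p\mu_p|(\mathbf F\mathbf d)_p|^2\le2\lambda_u\|\mathbf d\|^2. \tag{8}
$$

Finally, let $u_n=x_n^*d_n=x_n^*z_n-1$, so that $z_n^*z_m-x_n^*x_m=z_n^*x_m(u_m-u_n)$. The Cauchy–Schwarz inequality gives

$$
|\delta_k|^2\le(N-k)\sum_{n=1}^{N-k}|u_{n+k}-u_n|^2. \tag{9}
$$

Each pair $n<m$ occurs at exactly one lag, and $\|\mathbf u\|=\|\mathbf d\|$. Hence

$$
\sum_kw_k|\delta_k|^2\le\lambda_L\sum_{n<m}|u_m-u_n|^2
=\lambda_L\Big(N\|\mathbf u\|^2-\Big|\sum_nu_n\Big|^2\Big)\le N\lambda_L\|\mathbf d\|^2. \tag{10}
$$

The right-hand sides of (7), (8) and (10) add up to $-\lambda_L\|\mathbf d\|^2$. ∎

## IV. Convergence Analysis

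**Theorem 2.** *For any $\mathbf x^{(0)}\in\mathcal C$, all limit points of the MWISL iterates $\mathbf x^{(l)}$ are stationary for problem (1). Moreover,*

$$
\sum_{l=0}^\infty\|\mathbf g(\mathbf x^{(l)})\|^2\le64N^2\lambda_Lf(\mathbf x^{(0)}). \tag{11}
$$

*Proof:* The last two terms of (6) are $O(\|\mathbf d\|^2)$ as $\mathbf d\to\mathbf 0$, so the derivative of $f$ at $\mathbf x$ is $\mathbf d\mapsto2\,\mathrm{Re}(\mathbf d^H\mathbf R\mathbf x)$. Together with (3), this gives

$$
g_n(\mathbf x)=2\,\mathrm{Im}\big(x_n^*(\mathbf R\mathbf x)_n\big)=-2\,\mathrm{Im}(x_n^*y_n)=-2|y_n|\,\mathrm{Im}\big(x_n^*(z_n-x_n)\big). \tag{12}
$$

By (5),

$$
\|\mathbf g(\mathbf x)\|\le8N\lambda_L\|\mathbf z-\mathbf x\|. \tag{13}
$$

Lemma 1 then gives $\|\mathbf g(\mathbf x)\|^2\le64N^2\lambda_L\big(f(\mathbf x)-f(\mathbf z)\big)$. Summing along the iterates and using $f\ge0$ proves (11). Thus $\mathbf g(\mathbf x^{(l)})\to\mathbf 0$, and since $\mathbf g$ is continuous, it vanishes at every limit point. ∎

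The first assertion is [1, Theorem 9]. The bound (11) adds a rate: one of the first $T$ iterates satisfies $\|\mathbf g\|^2\le64N^2\lambda_Lf(\mathbf x^{(0)})/T$.

Two of our computations have counterparts in [1]. The Fourier inversion corresponds to its Lemma 4, and (9) produces the constant that its Lemma 2 obtains as an eigenvalue of the lifted matrix.

The difference lies in the term $|y_n|$ in (7). The MM argument bounds $f$ at every feasible point, and for this it uses Ferreira's estimate $\lambda_{\max}(\mathbf R)\le\lambda_u$. We bound $f$ only at the next iterate, where $|y_n|$ contributes a further $\lambda_u+\lambda_L$. The extra $\lambda_u$ makes the crude estimate (8) sufficient. The extra $\lambda_L$ forces the steps to shrink, so no limiting subproblem has to be analyzed.

## V. Extensions

### A. The MWISL-Diag Algorithm

A second algorithm, MWISL-Diag, is given in [1, Algorithm 2], where its convergence is said to follow in a similar way. Our computation covers it as well.

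Let $b_0=0$ and $b_{\pm k}=w_k(N-k)$. Define $\boldsymbol\nu$ and $\mathbf B$ from $\{b_k\}$ just as $\boldsymbol\mu$ and $\mathbf R$ were defined from $\{c_k\}$, so that $B_{m,n}=b_{m-n}$. Put

$$
\lambda_B=\frac12\Big(\min_{p\text{ even}}\nu_p+\min_{p\text{ odd}}\nu_p\Big),\qquad s_n=\sum_mB_{n,m},\qquad a=\lambda_u-\lambda_B .
$$

The argument for (4), together with $\boldsymbol\nu\ne\mathbf 0$, gives $2\lambda_B\le\min_p\nu_p<0$, so $a>0$. Up to division by $a$, MWISL-Diag is the iteration (3) with

$$
y_n=(s_n+a)x_n-(\mathbf R\mathbf x)_n .
$$

**Proposition 3.** *All limit points of the MWISL-Diag iterates are stationary for problem (1).*

*Proof:* As in (7), the first term of (6) equals $-\sum_n(s_n+a+|y_n|)|d_n|^2$. The second still obeys (8). By (9) and Parseval's identity, the third is at most

$$
\sum_{n<m}b_{m-n}|u_m-u_n|^2=\sum_ns_n|u_n|^2-\mathbf u^H\mathbf B\mathbf u\le\sum_n(s_n-2\lambda_B)|d_n|^2 .
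$$

Therefore $f(\mathbf x)-f(\mathbf z)\ge\sum_n(|y_n|-a)|d_n|^2$.

Since $|(\mathbf R\mathbf x)_n|\le s_n$, we have $|y_n|\ge\mathrm{Re}(x_n^*y_n)\ge a$. Identity (12) remains valid, and it gives both

$$
\tfrac14g_n^2\le|y_n|^2-a^2\le2|y_n|(|y_n|-a)\qquad\text{and}\qquad\tfrac14g_n^2\le|y_n|^2|d_n|^2 .
$$

By compactness, the $|y_n|$ are bounded on $\mathcal C$ by a constant $Y$. Multiplying the two inequalities yields

$$
\sum_ng_n(\mathbf x)^4\le32Y^3\big(f(\mathbf x)-f(\mathbf z)\big).
$$

Summing along the iterates shows that $\mathbf g(\mathbf x^{(l)})\to\mathbf 0$, and continuity finishes the proof. ∎

### B. Convergence of the Whole Sequence

Lemma 1 and (13) form a strong descent condition of the kind studied by Absil, Mahony and Andrews [11]. Their argument, which rests on the Łojasiewicz inequality, then rules out multiple limit points.

**Corollary 4.** *The MWISL iterates converge to a single stationary point of problem (1).*

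The proof is given in the Appendix.

## VI. Conclusion

Each MWISL iteration lowers the WISL by at least $\lambda_L$ times the squared length of its step. This follows from one exact expansion and three elementary estimates, and it implies the convergence theorem of Song, Babu and Palomar with an explicit rate. The same expansion covers MWISL-Diag. Combined with the Łojasiewicz inequality, the decrease also gives convergence of the whole MWISL sequence.

## Appendix: Proof of Corollary 4

We follow [11]. The Łojasiewicz gradient inequality [12] states that if $\varphi$ is real analytic near $\boldsymbol\theta^\star\in\mathbf R^N$, then there are $\kappa>0$ and $\alpha\in(0,1)$ such that

$$
|\varphi(\boldsymbol\theta)-\varphi(\boldsymbol\theta^\star)|^\alpha\le\kappa\|\nabla\varphi(\boldsymbol\theta)\|
$$

in a neighborhood of $\boldsymbol\theta^\star$.

Since $\mathcal C$ is compact, the iterates have a limit point $\mathbf x^\star$. Applying the inequality to $f$ as a function of the phases, we find $\varepsilon>0$ such that $|f(\mathbf x)-f(\mathbf x^\star)|^\alpha\le\kappa\|\mathbf g(\mathbf x)\|$ for all $\mathbf x\in\mathcal C$ with $\|\mathbf x-\mathbf x^\star\|<\varepsilon$.

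By Lemma 1, the numbers $\Delta_l=f(\mathbf x^{(l)})-f(\mathbf x^\star)$ decrease to zero. If one of them vanishes, the iterates are constant from then on, so assume that all are positive.

Let $h_l=\|\mathbf x^{(l+1)}-\mathbf x^{(l)}\|$ and $K=8N\kappa/(1-\alpha)$. Whenever $\|\mathbf x^{(l)}-\mathbf x^\star\|<\varepsilon$, (13) gives $\Delta_l^\alpha\le8N\kappa\lambda_Lh_l$. The concavity of $t^{1-\alpha}$ and Lemma 1 then give

$$
\Delta_l^{1-\alpha}-\Delta_{l+1}^{1-\alpha}\ge(1-\alpha)\Delta_l^{-\alpha}\lambda_Lh_l^2\ge h_l/K .
$$

Choose $l_0$ with $\|\mathbf x^{(l_0)}-\mathbf x^\star\|+K\Delta_{l_0}^{1-\alpha}<\varepsilon$. By induction and telescoping, all later iterates stay within distance $\varepsilon$ of $\mathbf x^\star$, and $\sum_{l\ge l_0}h_l\le K\Delta_{l_0}^{1-\alpha}$. The sequence is therefore Cauchy. Its limit is $\mathbf x^\star$, which is stationary by Theorem 2. ∎
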